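# Capacity-Approaching Trapdoors for Large Alphabets from the Hardness of Decoding Random Interleaved Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a McEliece-type trapdoor from nonbinary parity-check graphs with random edge labels. The codes have length $n$ and alphabet size $q=2^m$, where $m$ grows faster than $\log n$ and is at most a small constant times $n$. For every rate $R$ and every noise level $\epsilon<1-R$, the owner of the trapdoor decodes the $q$-ary symmetric channel with average block error probability $2^{-\Omega(m)}$. Each edge carries at most one symbol in each direction. We prove that an attack on the public key or on the ciphertext with advantage at least $2^{-cm}$, for a constant $c>0$, yields a reliable decoder for uniformly random interleaved codes, in a range where the known decoders need time $2^{\Omega(m)}$. If that problem is indeed this hard, then $m=\Theta(n)$ gives security $2^{\Omega(n)}$ at every noise level below the Shannon limit. The assumption is not known to follow from the hardness of decoding non-interleaved random codes.

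## I. Introduction

Sparse parity checks are a standard trapdoor for public-key encryption in the style of McEliece [1]. They underlie the moderate-density parity-check (MDPC) scheme [2]. They also underlie Alekhnovich's scheme [3], whose security reduces to decoding random codes, and its quasi-cyclic descendants [4]. These schemes share a square-root limit. With $t$ errors in length $n$, a check of weight $w$ is useful only if $wt=O(n\log n)$. Information set decoding [5] finds the check in $2^{O(w)}$ trials and the error in $2^{O(t)}$ trials, so the security is at most $2^{O(\sqrt{n\log n})}$. Constant noise is tolerated in [6], [7], but with secret vectors of logarithmic weight, which admit quasi-polynomial attacks.

Lázaro, Graell i Amat, Liva and Matuz [8] suggested that nonbinary low-density parity-check (LDPC) codes may make cryptanalysis harder. They introduced symbol message passing (SMP) as a simple decoder for the $q$-ary symmetric channel ($q$-SC). However, the check node (CN) rule of SMP conveys information only when all the other inputs are correct, so the same trade-off arises for every $q$. Verification and list decoders [9], [10] also need checks of small weight at constant noise.

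A different line of work treats a symbol as a vector of bits and uses a binary parity-check matrix, which gives an interleaved code. Metzner and Kapturowski [11] decode such codes by linear algebra when there are fewer errors than bits per symbol. Interleaved Goppa codes were proposed for encryption in [12], [13], where the secrecy of the Goppa structure is a separate assumption. Decoding of random interleaved codes was studied in [14]. The constructions closest to ours are in the rank metric [15], [16]. They decrypt by exploiting the low rank of a matrix of inner products. The proof in [15] uses errors with a common support and an independent code for each error, following the stationary decoding problem of [17].

In this paper we show that large alphabets allow a constant fraction of errors, up to the Shannon limit, together with security exponential in $n$. The only assumption is that random interleaved codes are exponentially hard to decode beyond the reach of a known rank test. We measure the distance from that test by a parameter called the *load*, and the test works at loads above one. For $m/\log n\to\infty$ and $m$ at most a small constant times $n$, we prove the following correspondence:

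> A trapdoor of rate $R$ for noise level $\epsilon$ can be built whose security reduces to decoding random interleaved codes at load at most $\beta$, for any $\beta$ with $\epsilon/(1-R)<\beta<1$.

Thus the Shannon limit of the trapdoor corresponds exactly to the threshold of the rank test.

The CN rule is the decoder of [11], and the checks are hidden by a hybrid argument in the manner of [3]. The new elements are a degree profile that makes these two compatible up to capacity, and a search-to-decision reduction for interleaved words that share a single code. We know of no earlier Hamming-metric trapdoor that combines a constant fraction of errors, exponential security in $n$, and a reduction to decoding with uniformly random parity-check matrices.

Under the assumption, security $2^\lambda$ needs a public key of $O(\lambda^2)$ bits. An MDPC matrix without cyclic structure needs about $\lambda^4$ bits, up to logarithmic factors. Our ciphertext also has $\Theta(\lambda^2)$ bits. The gain is therefore in code length, key size and noise level, and the exponent is still the square root of the number of ciphertext bits. The results are asymptotic, and we propose no concrete parameters.

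## II. Preliminaries

Let $q=2^m$. We fix a basis of $\mathbb F_q$ over $\mathbb F_2$. A symbol is then a binary row vector of length $m$, and a word of length $n$ is a binary $n\times m$ matrix. Matrices, ranks and spans are over $\mathbb F_2$ unless stated otherwise. We write $[A;A']$ for $A$ stacked on $A'$. A binary $r\times n$ matrix $H$ defines the $\mathbb F_q$-linear code $\{x\in\mathbb F_q^n:Hx=0\}$, of rate at least $1-r/n$. This is the $m$-fold interleaving of the binary code defined by $H$.

The channel output is $y=x+e$. Each position is *hit* independently with probability $p$, the *noise level*. The symbol $e_v$ is uniform in $\mathbb F_q$ at a hit position and zero elsewhere. We write $e\sim\mathcal E_m(p)$. This is the $q$-SC with error probability $p(1-1/q)$. A noise symbol has between $pm$ and $pm+1$ bits of entropy, so the capacity in symbols per channel use satisfies

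$$1-p-1/m\le C\le 1-p. \tag{1}$$

The sum of independent words from $\mathcal E_m(p)$ and $\mathcal E_m(p')$ has distribution $\mathcal E_m(p+p'-pp')$.

We use two standard bounds. A uniform $a\times b$ matrix fails to have full rank with probability at most $2^{-|a-b|}$. For $0<\theta\le1$, a binomial variable with mean at most $M$ exceeds $(1+\theta)M$ with probability at most $e^{-\theta^2M/3}$. The same bound holds for falling below $(1-\theta)M$ when the mean is at least $M$.

Algorithms are randomized circuits, which may toss coins of any bias. The *advantage* of a circuit in distinguishing two distributions is the absolute difference of its acceptance probabilities.

**Definition 1.** Let $K$ be a uniform $(n-k)\times n$ binary matrix and let $E\sim\mathcal E_m(p)$ be independent of $K$. The decoding problem $\mathsf D(k,p,m)$ is to find $E$ from $(K,KE)$. Its decision version is to distinguish $(K,KE)$ from a uniform pair of matrices. The *load* of the problem is

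$$\beta(k,p,m)=\frac{m(1-p)}{pk}. \tag{2}$$

The problem has *margin* $\eta>0$ if $k\ge\eta n$ and $k/n+p\le1-\eta$.

The margin keeps the rate away from zero and from capacity. To see the role of the load, suppose $m\le n-k$. Fix a set $J$ of $n-k-m$ positions, and let $t$ be the number of hits among the other $k+m$ positions. Consider the square matrix formed by the columns of $K$ in $J$ and the columns of $KE$.

- If $t<m$, its rank deficiency is at least $m-t$.
- If $t>m$, it is within statistical distance $2^{m-t}$ of uniform. Indeed, the rows of $E$ outside $J$ then have rank $m$ except with that probability, and in that case their contribution to $KE$ is uniform.

The mean of $t$ is $p(k+m)$, which is below $m$ exactly when the load exceeds one. At a fixed margin and a load bounded away from one from below, each such test has advantage $2^{-\Omega(m)}$.

This is, in dual form, the test behind the interleaved Prange decoder [14]. The same threshold occurs in robust subspace recovery over the reals [18]. We know of no subexponential algorithm below it, which motivates the following assumption, for a constant $\beta\in(0,1)$.

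**Hypothesis $\mathsf H(\beta)$.** For every $\eta>0$ there is $\gamma>0$ with the following property. Take any sequence of problems $\mathsf D(k,p,m)$ with margin $\eta$, load at most $\beta$, and $m/\log n\to\infty$. Then, for all large $n$, every circuit of size at most $2^{\gamma m}$ fails with probability at least $1/n$.

**Remark 1.** Suppose $m$ divides $k$. The $m$ binary components of a uniform generator matrix over $\mathbb F_q$ with $k/m$ rows form a uniform binary generator matrix with $k$ rows. Its $\mathbb F_q$-span contains the original code. So a decoder for $\mathsf D(k,p,m)$ also decodes random $\mathbb F_q$-linear codes of dimension $k/m$. This is evidence of hardness only when the load tends to zero, and it does not prove $\mathsf H(\beta)$. Below, the hypothesis is used only in Corollary 1.

## III. Trapdoor Ensemble and Decoding

Let $B\ge2$ and $r<n$ be integers with $r_0=r-Bm>0$. The ensemble $\mathscr C(B,r)$ is defined on a bipartite graph with $n$ variable nodes (VNs) and $B$ CNs $\mathtt c_1,\dots,\mathtt c_B$. Each VN is joined to $\mathtt c_i$ with probability $1/i$, independently for all pairs. Each edge receives an independent uniform label $h_{v,i}\in\mathbb F_q$, and $h_{v,i}=0$ when there is no edge.

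Let $X_i$ be the $n\times m$ matrix with rows $h_{v,i}$, so that $X_i\sim\mathcal E_m(1/i)$. Draw a uniform $r_0\times n$ matrix $A$ and a uniform invertible $r\times r$ matrix $P$. The public parity-check matrix is

$$H=P\,[A;X_1^{\mathsf T};\dots;X_B^{\mathsf T}]. \tag{3}$$

The trapdoor consists of the graph, the labels and $P$.

A binary word satisfies $X_i^{\mathsf T}x=0$ exactly when $\sum_v h_{v,i}x_v=0$ in $\mathbb F_q$. Hence $H$ describes a random subcode of the binary subfield subcode of the nonbinary code defined by the graph. Every $q$-ary codeword of $H$ satisfies

$$\sum_v h_{v,i}^{\mathsf T}\,x_v=0,\qquad i=1,\dots,B. \tag{4}$$

Each term in (4) is an $m\times m$ outer product, which replaces the field product used in SMP.

Let $F_i$ be the set of neighbors of $\mathtt c_i$ that are not neighbors of any $\mathtt c_j$ with $j>i$. Since $\mathtt c_1$ is joined to every VN, the sets $F_i$ partition the VNs. The decoder proceeds as follows.

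i. **Initialization.** Each VN sets $\hat x_v=y_v$. Steps ii and iii are then run for $i=B,B-1,\dots,1$.

ii. **VN-to-CN step.** Each neighbor of $\mathtt c_i$ sends $\hat x_v$. The CN computes
$$Z_i=\sum_v h_{v,i}^{\mathsf T}\,\hat x_v .$$

iii. **CN-to-VN step.** Let $L_i$ be the set of $v\in F_i$ for which $h_{v,i}^{\mathsf T}$ lies in the column space of $Z_i$. If these labels do not form a basis of that space, decoding fails. Otherwise there are unique symbols $\hat e_v$ with
$$Z_i=\sum_{v\in L_i}h_{v,i}^{\mathsf T}\,\hat e_v .$$
The CN sends $\hat e_v$ to each $v\in L_i$, which adds it to $\hat x_v$.

iv. **Final decision.** The output is $\hat x$.

The matrices $X_i^{\mathsf T}y=X_i^{\mathsf T}e$ can be read from $P^{-1}He$. Each $Z_i$ is determined by these and by the earlier corrections. The same steps therefore recover $e$ from the syndrome $He$ alone.

### A. Complexity Analysis

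The mean VN degree is $\sum_{i\le B}1/i\le1+\ln B$. During the whole decoding, an edge carries at most one symbol in each direction. The expected data flow is thus at most $2nm(1+\ln B)$ bits.

Each edge needs one outer product and each VN one membership test, at $O(m^2)$ bit operations each. Each CN needs $O(m^3)$ operations for Gaussian elimination. Since $Bm<n$, the expected cost of steps i–iv is $O(m^2\log B)$ bit operations per code symbol.

### B. Encryption

We use the syndrome form of McEliece encryption, due to Niederreiter [19]. Let $r'=\lfloor(n-r)/2\rfloor$. The public key consists of $H$ and an independent uniform $r'\times n$ matrix $H'$, and has fewer than $n^2$ bits. A plaintext $u\in\mathbb F_q^{r'}$ is encrypted as

$$(He,\;H'e+u),\qquad e\sim\mathcal E_m(\epsilon). \tag{5}$$

The receiver decodes $e$ from the first component and subtracts $H'e$ from the second.

In the *chosen-plaintext game*, an attacker sees the public key and chooses two plaintexts. It receives the encryption of one of them, selected uniformly, and guesses which one. Its advantage is the distance of its success probability from $1/2$.

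## IV. Error Probability and Security Analysis

We first bound the block error probability $P_{\mathrm B}$ at noise level $\epsilon$, averaged over the ensemble.

**Lemma 1.** For every $\tau\ge0$,

$$P_{\mathrm B}\le B\Pr\{\mathrm{Bin}(n,\epsilon/B)>\tau\}+(n+B)\,2^{\tau-m}. \tag{6}$$

*Proof.* For each VN,

$$\Pr\{v\in F_i\}=\frac1i\prod_{j=i+1}^B\Big(1-\frac1j\Big)=\frac1B. \tag{7}$$

Let $T_i$ be the set of hit positions in $F_i$. Then $|T_i|$ has distribution $\mathrm{Bin}(n,\epsilon/B)$. Condition on a graph and a hit set for which all $|T_i|\le\tau$. The edge labels and the noise symbols at hit positions remain independent and uniform. Consider two conditions.

(a) For each $i$, the symbols $e_v$ with $v\in T_i$ are linearly independent.

(b) For each $i$ and each $v\in F_i$, the label $h_{v,i}$ is outside the span of $\{h_{u,i}:u\in T_i\setminus\{v\}\}$.

They fail with probabilities at most $B2^{\tau-m}$ and $n2^{\tau-m}$, respectively. Suppose both hold.

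We show by induction that, when $\mathtt c_i$ is reached, the VNs in $F_j$ hold $x_v$ for $j>i$ and $y_v$ for $j\le i$. This is true for $i=B$. Every neighbor of $\mathtt c_i$ lies in some $F_j$ with $j\ge i$, so (4) gives

$$Z_i=\sum_{v\in T_i}h_{v,i}^{\mathsf T}\,e_v .$$

By (a), the column space of $Z_i$ is spanned by the labels of $T_i$. By (b), these labels are independent and $L_i=T_i$. Hence $\hat e_v=e_v$ on $T_i$, and all of $F_i$ is correct after step iii. ∎

Next we replace the CNs by uniform checks, starting from the densest. The checks already replaced help to hide the next one. Put $k_i=r_0+(i-1)m$.

**Lemma 2.** Suppose a circuit of size $s$ distinguishes $H$ from a uniform $r\times n$ matrix with advantage $\delta$. Then there is $i\in\{2,\dots,B\}$ with the following property. For every $p\le1/i$, a circuit of size $s+n^{O(1)}$ has advantage at least $\delta/(2B)-2^{r-n}$ in the decision version of $\mathsf D(k_i,p,m)$.

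*Proof.* For $2\le i\le B+1$, let $A_i$ be a uniform $k_i\times n$ matrix, and put

$$W_i=P\,[A_i;X_i^{\mathsf T};\dots;X_B^{\mathsf T}]. \tag{8}$$

Since $X_1$ is uniform, $W_2$ is distributed as $H$. The matrix $W_{B+1}$ is uniform. So for some $i$ the circuit distinguishes $W_i$ from $W_{i+1}$ with advantage at least $\delta/B$.

Let $(K,S)$ be the given pair. We first add to $S$ the syndrome of independent noise, chosen to raise the noise level from $p$ to $1/i$. This leaves a uniform pair uniform. If $K$ does not have full rank, we reject. This happens with probability at most $1/2$, and with the same probability in both cases.

Otherwise, draw $G$ uniformly among the $k_i\times n$ matrices whose rows form a basis of the kernel of $K$. Draw $Y$ uniformly among the solutions of $KY=S$. Draw $P$ and $X_{i+1},\dots,X_B$, and run the circuit on

$$P\,[G;Y^{\mathsf T};X_{i+1}^{\mathsf T};\dots;X_B^{\mathsf T}]. \tag{9}$$

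The matrix $G$ is uniform among the matrices of full rank. If $S=KE$, then $Y=E+G^{\mathsf T}M$, with $M$ uniform and independent of $(G,E)$. Replacing $Y^{\mathsf T}$ by $E^{\mathsf T}$ is an invertible row operation, which is absorbed by $P$. Hence (9) is distributed as $W_i$ conditioned on $A_i$ having full rank.

If $S$ is uniform, then $Y$ is uniform and independent of $G$. In that case (9) is distributed as $W_{i+1}$ conditioned on the first $k_i$ rows of $A_{i+1}$ being independent.

Each conditioning changes an acceptance probability by at most $2^{k_i-n}\le2^{r-n}$. The advantage is therefore at least $\frac12(\delta/B-2^{r-n+1})$. ∎

**Remark 2.** The edge probability $1/i$ serves both lemmas. By (7), it gives every CN the same share of the errors, so the decoder tolerates any noise level below $Bm/n$. By (2), it gives

$$\beta(k_i,1/i,m)=\frac{(i-1)m}{r_0+(i-1)m}\le\frac{Bm}{r}. \tag{10}$$

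The right side is the ratio of the tolerated noise level $Bm/n$ to the Shannon limit $r/n$.

It remains to pass from distinguishing to decoding. For $m=1$ this is due to Fischer and Stern [20]. Their method guesses an inner product with the error, which here would take $2^m$ values. The following lemma avoids that cost and also makes the decoder reliable. It is proved in the Appendix.

**Lemma 3.** Fix $\eta\in(0,1)$ and $0<\theta\le\eta/2$. Let $m/\log n\to\infty$, and put $\Delta=\lfloor\theta m\rfloor$ and $c_0=\theta^2/24$. The following holds for all large $n$. Let $\mathsf D(k,p,m)$ have margin $\eta$ and load at most one. Suppose a circuit of size $s$ has advantage at least $\delta\ge2^{-c_0m}$ in its decision version. Then a circuit of size $n^{O(1)}s/\delta^2$ solves

$$\mathsf D\big(k-\Delta,\;(1-\theta)p,\;m+\Delta\big) \tag{11}$$

with failure probability at most $2^{-c_0m}$. Problem (11) has margin $\eta/2$, and its load is at most

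$$\frac{(1+\theta)(1+\theta/\eta)}{(1-\theta)(1-\theta/\eta)}\;\beta(k,p,m). \tag{12}$$

## V. Results

We now combine the three lemmas. The theorem itself is unconditional.

**Theorem 1.** Let $0<R<1$, $0<\epsilon<1-R$ and $\epsilon/(1-R)<\beta<1$. There are positive constants $\rho,\mu,\eta,c$ with the following property. Let $m/\log n\to\infty$ and $m\le\mu n$, and put

$$r=\lfloor(1-R)n\rfloor,\qquad B=\lceil\rho n/m\rceil .$$

Then, for all large $n$:

(a) The codes of $\mathscr C(B,r)$ have rate at least $R$. At noise level $\epsilon$, the block error probability and the decryption failure probability, averaged over the ensemble, are at most $2^{-cm}$.

(b) Suppose a circuit of size $s$ has advantage $\delta\ge2^{-cm}$, either in distinguishing $H$ from a uniform matrix or in the chosen-plaintext game. Then a circuit of size $n^{O(1)}s/\delta^2$ solves some problem $\mathsf D(k,p,m')$ with failure probability at most $2^{-cm}$. This problem has margin $\eta$, load at most $\beta$, and $m\le m'\le2m$.

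*Proof.* Choose $\rho$ and $\beta_1<\beta$ with $\epsilon<\rho<\beta_1(1-R)$. Put

$$\eta_0=\min\Big\{\frac{(1-\beta_1)(1-R)}2,\ \frac R2,\ 1-R-\epsilon\Big\}.$$

Choose $\mu>0$ so small that

$$\rho+\mu<\beta_1(1-R),\qquad \frac{2\mu}{R\min\{\eta_0,\epsilon\}}\le\beta_1,\qquad \mu\le\min\Big\{\frac{\rho R}4,\ \rho-\epsilon\Big\}.$$

For large $n$ we have $Bm\le(\rho+\mu)n\le\beta_1r$, and therefore $r_0\ge\eta_0n$. Also $4/R\le B\le n$.

(a) The rate bound follows from the choice of $r$. The binomial variable in (6) has mean at most $\epsilon m/\rho$. Take $\tau=(1+\theta')\epsilon m/\rho$, where $0<\theta'\le1$ and $(1+\theta')\epsilon<\rho$. Both terms of (6) are then at most $2n\cdot2^{-\Omega(m)}$. Since $m/\log n\to\infty$, the claim holds for all small enough $c$. Decryption succeeds whenever $e$ is decoded correctly.

(b) Choose $\theta\le\eta_0/2$ so that the factor in (12), with $\eta_0$ in place of $\eta$, is at most $\beta/\beta_1$. Let $c_0=\theta^2/24$ and $\eta=\eta_0/2$. Let $c\le c_0/2$ be small enough for (a).

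Consider the chosen-plaintext game. First replace $H$ by a uniform matrix. Then replace $(He,H'e)$ by a uniform pair. After both changes the ciphertext is independent of the plaintext, and the attacker succeeds with probability $1/2$. One of the two changes thus alters its success probability by at least $\delta/2$.

For either kind of attack, we therefore have a circuit of size $s+n^{O(1)}$ with advantage at least $\delta/2$ in one of two tasks. The first is distinguishing $H$ from uniform. The second is the decision version of $\mathsf D(k_0,\epsilon,m)$, where $k_0=n-r-r'$.

In the first case, apply Lemma 2 with $p=\min\{1/i,R/2\}$. The resulting problem has margin $\eta_0$, because $k_i\ge r_0$ and $k_i/n+p\le1-R/2$. If $p=1/i$, its load is at most $\beta_1$ by (10). If $p=R/2$, its load is at most $2\mu/(R\eta_0)\le\beta_1$. For large $n$ the advantage is at least

$$\frac{\delta}{4B}-2^{-Rn}\ge\frac{\delta}{8n}\ge2^{-c_0m}.$$

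In the second case, $Rn/2\le k_0\le Rn$ for large $n$. The problem has margin $\eta_0$ and load at most $2\mu/(R\epsilon)\le\beta_1$. The advantage again exceeds $\delta/(8n)$.

In both cases Lemma 3 gives the required decoder. ∎

**Corollary 1.** Assume $\mathsf H(\beta)$, let $0<\epsilon<\beta(1-R)$, and take the parameters of Theorem 1. There is $\gamma'>0$ such that, for all large $n$, no circuit of size $2^{\gamma'm}$ has advantage $2^{-\gamma'm}$ or more, either in distinguishing $H$ from uniform or in the chosen-plaintext game.

*Proof.* Let $\gamma$ be given by the hypothesis for the margin $\eta$, and put $\gamma'=\min\{c,\gamma/4\}$. Suppose such circuits exist for infinitely many $n$. Theorem 1 then gives decoders of size $n^{O(1)}2^{3\gamma'm}\le2^{\gamma m'}$ with failure probability at most $2^{-cm}<1/n$. This contradicts the hypothesis. ∎

Take $m=\lfloor\mu n\rfloor$. Then $B$ is bounded, and every problem in the reduction has rate and noise level bounded away from zero. The hypothesis for any one $\beta>0$ gives security $2^{\Omega(n)}$ with a linear number of errors and constant ciphertext expansion. The hypothesis for all $\beta<1$ gives the same at every $\epsilon<1-R$. By (1), no code of rate $R$ can be decoded reliably at $\epsilon>1-R$. The reductions only run the attacker repeatedly on classical inputs, so they apply to quantum circuits as well.

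The next result is a partial converse. It concerns the problem $\mathsf D(r-m,1/B,m)$, whose load is

$$\frac{(B-1)m}{r-m}\ge\frac{\rho-\mu}{1-R}\ge\frac{\epsilon}{1-R}.$$

If the public matrices of this family of ensembles are pseudorandom, then this problem must be hard.

**Proposition 1.** Take the parameters in the proof of Theorem 1. Suppose a circuit of size $s$ solves $\mathsf D(r-m,1/B,m)$ with probability at least $1/2$. Then, for large $n$, a circuit of size $s+n^{O(1)}$ distinguishes the public matrix of $\mathscr C(B,r)$, or that of $\mathscr C(B-1,r-m)$, from uniform with advantage at least $1/20$.

*Proof.* Put $k=r-m$. We define a test on an $r\times n$ matrix $[G;Y^{\mathsf T}]$, where $G$ has $k$ rows. Reject if $G$ does not have full rank. Otherwise draw $K$ uniformly among the $(n-k)\times n$ matrices of full rank with $KG^{\mathsf T}=0$, and run the decoder on $(K,KY)$. Accept if its output has syndrome $KY$ and at most $Rn/2$ nonzero symbols.

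For a uniform input, $KY$ is uniform over at least $2^{Rnm}$ values. At most $2^{n+Rnm/2}$ words have weight at most $Rn/2$. The test therefore accepts with probability $o(1)$.

Now let the input be $W_B=P[A_B;X_B^{\mathsf T}]$, as in (8). The first $k$ columns of $P$ are uniform among the $r\times k$ matrices of full rank. So the leading $k\times k$ block of $P$ is invertible with probability at least $\prod_{j\ge1}(1-2^{-j})>0.28$. Fix such a $P$. Then $G$ is uniform and independent of $X_B$, and

$$Y^{\mathsf T}=MG+QX_B^{\mathsf T}.$$

Here $M$ is fixed, and $Q$ is the Schur complement of the leading block, which is invertible. Hence $KY=KX_BQ^{\mathsf T}$, with $X_BQ^{\mathsf T}\sim\mathcal E_m(1/B)$. The decoder's input is within statistical distance $o(1)$ of a proper instance. Since $1/B\le R/4$, the weight condition holds with probability $1-o(1)$. The test thus accepts $W_B$ with probability at least $0.14-o(1)$.

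It follows that the test distinguishes $H$ with advantage at least $1/20$ either from uniform or from $W_B$. In the latter case, precede it by the map $W\mapsto P[W;X_B^{\mathsf T}]$. This map sends the public matrix of $\mathscr C(B-1,r-m)$ to $H$, and a uniform matrix to $W_B$. ∎

Table I evaluates the formulas for $R=1/2$ and $m=n/100$. The key load is the largest value of (10). The ciphertext load is that of $\mathsf D(k_0,\epsilon,m)$ at the noise limit. Both are given before the arbitrarily small increase (12). The key load approaches one as the noise limit approaches the Shannon limit of $0.5$.

**Table I.** Parameters for $R=1/2$ and $m=n/100$.

| $B$ | Noise limit $Bm/n$ | Mean VN degree | Key load | Ciphertext load |
|---|---|---|---|---|
| 20 | 0.20 | 3.60 | 0.388 | 0.160 |
| 30 | 0.30 | 3.99 | 0.592 | 0.093 |
| 40 | 0.40 | 4.28 | 0.796 | 0.060 |
| 45 | 0.45 | 4.39 | 0.898 | 0.049 |

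## VI. Conclusions

For large alphabets, we constructed a trapdoor that decodes the $q$-SC at every noise level below the Shannon limit by passing single symbols. The security of both the key and the ciphertext reduces to decoding uniformly random interleaved codes at a load below one. If that problem is exponentially hard, the security is exponential in the code length when $m=\Theta(n)$. It remains open whether the hypothesis follows from the hardness of ordinary decoding, and whether a similar result holds for a fixed alphabet.

## Appendix: From Distinguishing to Decoding

We prove Lemma 3. From one slightly larger instance, the decoder produces many instances with the same hit set. It uses them to measure how the distinguisher reacts when columns of the parity-check matrix are redrawn. Only columns at hit positions can cause a reaction.

The measurements are accurate because of the following form of the known expansion of subspace inclusion graphs.

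**Lemma 4.** Let $f$ be a real function on $\ell\times b$ matrices. Let $U$ be uniform among the $\ell\times(\ell+\Delta)$ matrices of rank $\ell$. For an $(\ell+\Delta)\times b$ matrix $X$, put $g(X)=\mathbb E_Uf(UX)$. For uniform arguments, $\mathbb Eg=\mathbb Ef$ and $\operatorname{Var}g\le2^{-\Delta}\operatorname{Var}f$.

*Proof.* Expand $f=\sum_\Gamma\hat f(\Gamma)\chi_\Gamma$, where $\chi_\Gamma(X)=(-1)^{\operatorname{tr}(\Gamma^{\mathsf T}X)}$. We have $\chi_\Gamma(UX)=\chi_{U^{\mathsf T}\Gamma}(X)$.

The matrix $U^{\mathsf T}\Gamma$ has the same row space as $\Gamma$. It is uniform among the $(\ell+\Delta)\times b$ matrices with that row space, because left multiplication by invertible matrices is transitive on them and preserves the distribution of $U^{\mathsf T}$.

The number of $a\times b$ matrices with a given row space $\mathcal V$ of dimension $d$ is $\nu(a,d)=\prod_{j=0}^{d-1}(2^a-2^j)$. By the Cauchy–Schwarz inequality,

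$$\sum_{\operatorname{row}(\Gamma')=\mathcal V}\hat g(\Gamma')^2=\frac{\big(\sum_{\operatorname{row}(\Gamma)=\mathcal V}\hat f(\Gamma)\big)^2}{\nu(\ell+\Delta,d)}\le\frac{\nu(\ell,d)}{\nu(\ell+\Delta,d)}\sum_{\operatorname{row}(\Gamma)=\mathcal V}\hat f(\Gamma)^2 .$$

For $1\le d\le\ell$ the ratio is at most $2^{-\Delta d}$. For $d>\ell$ the coefficients of $g$ vanish. Summing over nonzero $\mathcal V$ gives the variance bound, and $\hat g(0)=\hat f(0)$ gives the mean. ∎

*Proof of Lemma 3.* Put $\ell=n-k$.

**Parameters.** The margin gives $k\le(1-\eta)(1-p)n$. Since the load is at most one,

$$m\le(1-\eta)pn. \tag{13}$$

In particular, $\Delta\le\theta n\le\theta k/\eta\le k/2$. Since $1-p\ge\eta$, we also have $1-(1-\theta)p\le(1-p)(1+\theta/\eta)$. These inequalities give the margin and the load bound (12) of problem (11).

Call an integer $t$ *typical* if $|t-pn|\le\theta pn/2$. By (13) and the margin, a typical $t$ satisfies

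$$t-m\ge\eta m/2,\qquad t\le\ell-\eta n/2. \tag{14}$$

**The reaction of the distinguisher.** For sets of positions $T$ and $J$, consider the following experiment.

1. Draw a uniform $\ell\times n$ matrix $K$, and an $n\times m$ matrix $E$ whose rows are uniform in $T$ and zero elsewhere. Put $S=KE$.
2. Replace the columns of $K$ in $J$ by new uniform columns, leaving $S$ unchanged.
3. Permute the columns of $K$ uniformly at random, and run the distinguisher on the resulting matrix and $S$.

Columns outside $T$ do not enter $S$, so redrawing them does not change the distribution. Because of step 3, the acceptance probability depends only on $t=|T|$ and $j=|J\cap T|$. We denote it by $\varphi(t,j)$.

Let $\psi$ be the acceptance probability on a uniform pair. When $j=t$, the final matrix is uniform and independent of $S$. Moreover, $S$ is uniform whenever $E$ has rank $m$. For typical $t$ and large $n$, this gives

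$$|\varphi(t,t)-\psi|\le2^{m-t}\le2^{-\eta m/2}\le\delta/4 .$$

On an instance of $\mathsf D(k,p,m)$, the acceptance probability is the mean of $\varphi(t,0)$ over $t\sim\mathrm{Bin}(n,p)$. Here $t$ fails to be typical with probability at most $2e^{-\theta^2m/12}\le\delta/4$. So some typical $t^*$ has $|\varphi(t^*,0)-\psi|\ge3\delta/4$, and hence $|\varphi(t^*,0)-\varphi(t^*,t^*)|\ge\delta/2$.

Put $\xi=\delta/(20n)$. By telescoping, some $j^*\in\{0,\dots,t^*-1\}$ satisfies

$$|\varphi(t^*,j^*+1)-\varphi(t^*,j^*)|\ge10\xi. \tag{15}$$

The values $t^*$ and $\xi$ are built into the decoder.

**Measuring the reaction.** Let $(K',S')$, with $S'=K'E'$, be the given instance of (11). The matrix $K'$ has $\ell+\Delta$ rows, and $E'$ has $m+\Delta$ columns. Let $T$ be the hit set of $E'$. Except with probability $e^{-\theta^2m/24}$,

$$|T|\le(1-\theta/2)pn\le t^* .$$

We condition on such a $T$. Then $K'$ and the submatrix $E'_T$ of rows in $T$ are independent and uniform.

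For $0\le a\le n$, put $T_a=T\cup\{1,\dots,a\}$. Given $a$ and $J$, the decoder performs the following trial. It draws $U$ and $V$ uniformly among the matrices of full rank of sizes $\ell\times(\ell+\Delta)$ and $(m+\Delta)\times m$. It draws an $n\times m$ matrix $N$ whose first $a$ rows are uniform and whose other rows are zero. It computes

$$K=UK',\qquad S=US'V+KN=K(E'V+N),$$

and carries out steps 2 and 3 above.

Let $g_{a,J}$ be the acceptance probability of a trial, given the instance. It has the form

$$g_{a,J}=\mathbb E_{U,V}\,f(UK',E'_TV),$$

where $f$ takes values in $[0,1]$. For uniform arguments of $f$, the trial is the experiment above with the set $T_a$. Since $UK'$ and $E'_TV$ are independent and uniform for all $U$ and $V$,

$$\mathbb E\,g_{a,J}=\varphi\big(|T_a|,\,|J\cap T_a|\big). \tag{16}$$

For fixed $E'_T$, Lemma 4 bounds the variance of $g_{a,J}$ over $K'$ by $2^{-\Delta}/4$. The mean over $K'$ is $\mathbb E_V\bar f(E'_TV)$, where $\bar f$ is the average of $f$ over its first argument. The transpose of Lemma 4 bounds the variance of this mean by $2^{-\Delta}/4$. By the law of total variance, $\operatorname{Var}g_{a,J}\le2^{-\Delta}$.

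The decoder considers every $a$ and every cyclic interval $J$ of positions, including the empty and the full one. There are at most $2n^3$ such pairs. For each pair it computes the acceptance frequency $\hat g_{a,J}$ over $\lceil n/\xi^2\rceil$ independent trials. By the inequalities of Chebyshev and Hoeffding, all these estimates are within $2\xi$ of (16), except with probability

$$800\,n^5\,2^{-\Delta}\delta^{-2}+4n^3e^{-2n}. \tag{17}$$

Assume from now on that they are.

**Locating the errors.** Let $D_a$ be the set of positions $v$ such that

$$|\hat g_{a,J\cup\{v\}}-\hat g_{a,J}|>5\xi$$

for some cyclic interval $J$ that ends just before $v$ and has length between $0$ and $n-1$.

If $v\notin T_a$, the two means in (16) are equal, so the difference is at most $4\xi$. Hence $D_a\subseteq T_a$ for every $a$.

Suppose $|T_a|=t^*$ and $v\in T_a$. As $J$ grows, $|J\cap T_a|$ takes every value from $0$ to $t^*-1$, including $j^*$. For that $J$, the difference is at least $6\xi$ by (15). Hence $D_a=T_a$.

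The size of $T_a$ rises from $|T|\le t^*$ to $n$ in steps of at most one. Let $a^*$ be the least $a$ with $|T_a|=t^*$. It is also the least $a$ with $|D_a|\ge t^*$. The decoder therefore finds the set $T_{a^*}$, which contains $T$.

This set depends only on $T$. By (14), the corresponding columns of $K'$ are linearly independent except with probability $2^{-\eta n/2}$. Gaussian elimination then recovers $E'$ from $S'$.

**Cost and failure probability.** The decoder runs $O(n^6/\delta^2)$ trials, so its size is $n^{O(1)}s/\delta^2$. Its failure probability is at most the sum of $e^{-\theta^2m/24}$, (17) and $2^{-\eta n/2}$. We have

$$\delta^{-2}\le2^{2c_0m},\qquad\Delta\ge\theta m-1,\qquad3c_0<\theta,\qquad m\le n .$$

Since $m/\log n\to\infty$, every term is $o(2^{-c_0m})$. ∎
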